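# Learning Arbitrary Poisson Intensities with Pooled Pseudo Mirror Descent: A Sharp Last-Iterate Risk Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo mirror descent estimates a Poisson intensity through multiplicative, kernel-smoothed updates. Its $O(1/k)$ guarantee assumes a smooth objective, iterates bounded above and below, a Polyak-Łojasiewicz inequality, and uniform gradient alignment. We remove all of these assumptions by pooling past arrivals in a running mean, adding a vanishing penalty, and fitting the total mass separately. For every intensity with finite optimal value and every sample size, we prove a two-sided formula for the risk of the last iterate, with leading constant one. The intensity may vanish, jump, or be unbounded. The formula gives the rate $1/k$ for finite-rank kernels, $1/k$ up to a logarithm for Gaussian kernels, and minimax rates for Hölder classes that allow zeros. We also prove almost sure convergence to the optimum for universal kernels. Some change to the original algorithm is necessary: for every continuous kernel of infinite rank, there is a well-specified intensity on which no deterministic step-size sequence gives it a rate $O(k^{-a})$ with $a>1/2$.

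## 1. Introduction

Event data such as trades, neural spikes and traffic accidents are commonly described by the intensity of a point process. Given independent sample paths of a Poisson process on $[0,1]$ with intensity $x^*$, likelihood-based learning aims to minimize

$$f(x)=\int_0^1\big(x(t)-x^*(t)\log x(t)\big)\,dt \tag{1}$$

over positive functions. A satisfactory method should (i) keep its estimate positive through cheap updates, and (ii) remain accurate where $x^*$ is close to zero, since that is where positivity matters.

The paper *Learning Poisson Intensities with Pseudo Mirror Descent*, cited below as (PMD), achieves (i) with a multiplicative update. Its Theorem 3 states $\mathbb E f(x^{(k)})-f^*=O(1/k)$. The hypotheses include global smoothness of $f$, upper and lower bounds on the iterates, a Polyak-Łojasiewicz inequality, and uniform alignment of the pseudo-gradient with the gradient. The extensions of Yang et al. (2019) and Chakraborty et al. (2020) also derive their rates from Polyak-Łojasiewicz conditions.

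More is known about batch estimators. The classical theory of log-density estimation assumes a bounded log-density (Silverman, 1982; Barron & Sheu, 1991). Marteau-Ferey et al. (2019) bound the risk of the exact ridge-penalized estimator by a constant times bias plus $d/n$, where $d$ is an effective dimension. They require a risk minimizer inside the Hilbert space and, in general, $n\gtrsim d/\lambda$ samples at penalty $\lambda$. Their constants can be exponential in the norm of that minimizer. Mourtada & Gaïffas (2022) avoid exponential constants in logistic regression by predicting outside the model. Among online methods, Li et al. (2026) obtain optimal last-iterate rates for least squares with horizon-dependent step sizes. None of these results covers an arbitrary intensity.

### 1.1. Our Contribution

We analyze a pooled version of pseudo mirror descent with a penalty parameter $\rho$. Our main result, Theorem 3, implies that after any number $k$ of paths,

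$$\mathbb E f(x^{(k)})-f^*\le(1+\varepsilon_k)\left[\min_{c>0,\,h\in\mathcal H}\Big\{f(c\,x^{(0)}e^h)-f^*+\frac{\rho\|h\|^2}{2k}\Big\}+\frac{d+1}{2k}\right].$$

Here $\mathcal H$ is the Hilbert space of the kernel, and $\varepsilon_k$ is small once $\rho$ and the expected number of arrivals are large. The only condition on a nonzero intensity is that $f^*$ is finite. The theorem also gives a matching lower bound on the penalized risk and identifies the bias and variance terms of the risk itself. All constants are absolute, and the sample size requirement is $n\gtrsim1/\lambda$. To our knowledge, such a formula is new even for the batch estimator.

Theorem 1 gives almost sure convergence to $f^*$. Theorem 5 shows that the original update cannot attain our rates.

Several ingredients are borrowed. Running sufficient statistics appear in Cappé & Moulines (2009), and tracking a moving minimizer appears in Tarrès & Yao (2014) and Daneshmand et al. (2016). We use leave-one-out stability (Bousquet & Elisseeff, 2002; Koren & Levy, 2015) and the Hessian comparison of Bach (2010). Mourtada & Gaïffas (2022) combined these two at $\lambda\asymp1/n$, and theirs is the closest technique. Our additional step is a Hellinger estimate for the effective dimension, which replaces all pointwise comparison between the estimate and $x^*$.

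## 2. Preliminaries on Poisson Processes

Let $x^*\ge0$ have mass $\Lambda=\int x^*\in(0,\infty)$. Put $p^*=x^*/\Lambda$ and $f^*=f(x^*)$. The number $n_k$ of arrivals in the first $k$ paths is Poisson with mean $k\Lambda$. List the arrivals path by path, in uniformly random order within each path. The resulting sequence $\tau_1,\tau_2,\dots$ is i.i.d. with density $p^*$ and is independent of the counts.

Fix a positive continuous function $x^{(0)}$ and a continuous positive semidefinite kernel $K$, scaled so that $K(t,t)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and write $K_t=K(t,\cdot)$. Then $\|h\|_\infty\le\|h\|$. For $h\in\mathcal H$, define

$$p_h=\frac{x^{(0)}e^h}{\int x^{(0)}e^h},\qquad D(h)=\int p^*\log\frac{p^*}{p_h}.$$

For $m>0$, the excess objective splits into a shape term and a mass term:

$$f(mp_h)-f^*=\Lambda D(h)+\Big(\Lambda\log\frac\Lambda m-\Lambda+m\Big). \tag{2}$$

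For a density $p$, let $\mu_p$ and $V_p$ be the mean and covariance operator of $K_\tau$ under $\tau\sim p$. Thus $\langle h,V_ph\rangle=\operatorname{Var}_p(h)$ and $\operatorname{tr}V_p\le1$. Write $\mu_*,V_*$ when $p=p^*$, and let $\sigma_j$ be the eigenvalues of $V_*$. The effective dimensions are

$$d_1(\lambda)=\sum_j\frac{\sigma_j}{\sigma_j+\lambda},\qquad d_2(\lambda)=\sum_j\frac{\sigma_j^2}{(\sigma_j+\lambda)^2}.$$

## 3. Pooled Pseudo Mirror Descent

### 3.1. Pooled Pseudo-gradients

Starting from $\tilde x^{(0)}=x^{(0)}$, the algorithm of (PMD) is

$$\tilde x^{(k)}=\tilde x^{(k-1)}e^{-\eta_k\tilde g_k},\qquad \tilde g_k=\int K_t\,\tilde x^{(k-1)}(t)\,dt-\sum_{\tau\in\text{path }k}K_\tau. \tag{3}$$

Algorithm 1 replaces the last sum by the mean over all arrivals so far, adds a penalty, and renormalizes.

**Algorithm 1** Pooled Pseudo Mirror Descent

1. **Input:** $K$, $x^{(0)}$ and a penalty schedule $\rho(\cdot)$. Put $\rho_n=\rho(n)$, $\lambda_n=\rho_n/n$ and $h_0=0$.
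2. On reading the arrival $\tau_n$, compute
$$g_n=\int K_t\,p_{h_{n-1}}(t)\,dt-\frac1n\sum_{i\le n}K_{\tau_i}+\lambda_nh_{n-1}.$$
3. Set $h_n=h_{n-1}-g_n/(1+\lambda_n)$, so that $p_{h_n}\propto p_{h_{n-1}}\exp\{-g_n/(1+\lambda_n)\}$.
4. **Output** after path $k$: $x^{(k)}=\dfrac{n_k+1}{k}\,p_{h_{n_k}}$.

The algorithm stores two functions, $h_n$ and the running mean. It reads each arrival once and computes one kernel transform per arrival, whereas (3) computes one per path. As in (PMD), integrals are treated as exact. The direction $g_n$ is the gradient in $\mathcal H$ of the penalized negative log-likelihood of the pooled data. We impose no angle condition between $g_n$ and the gradient of $f$.

### 3.2. Asymptotic Convergence

**Assumption 1.**

(i) The value $f^*$ is finite.

(ii) The schedule $\rho:(0,\infty)\to[\rho_0,\infty)$ is nondecreasing and $\rho(s)/s$ is nonincreasing, where $\rho_0=5000$.

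Part (ii) is under the user's control, and $\rho\equiv\rho_0$ is allowed. We have not optimized $\rho_0$.

**Theorem 1.** *Suppose that Assumption 1 holds, that $\lambda_n\to0$, and that $\mathcal H$ is dense in $C[0,1]$. Then $f(x^{(k)})\to f^*$ almost surely and in mean.*

**Remark 2.** Theorem 1 of (PMD) shows that the objective values converge, but does not identify their limit for the kernel pseudo-gradient. Here the limit is optimal. By (2) and Pinsker's inequality, we also get $\|x^{(k)}-x^*\|_1\to0$ almost surely.

### 3.3. Non-asymptotic Convergence Analysis

Let $u_\lambda$ minimize $D(h)+\frac\lambda2\|h\|^2$ over $\mathcal H$. For $s>0$ and $\lambda=\rho(s)/s$, put

$$R(s)=D(u_\lambda)+\frac\lambda2\|u_\lambda\|^2+\frac{d_1(\lambda)}{2s}.$$

**Theorem 3.** *There is an absolute constant $C$ such that the following hold under Assumption 1.*

*(a) For every $n\ge1$,*
$$\Big|\,\mathbb E\Big[D(h_n)+\frac{\lambda_n}2\|h_n\|^2\Big]-R(n)\Big|\le C\rho_n^{-1/2}R(n).$$

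*(b) For every $n\ge1$,*
$$\Big|\,\mathbb E D(h_n)-D(u_{\lambda_n})-\frac{d_2(\lambda_n)}{2n}\Big|\le C\rho_n^{-1/4}R(n).$$

*(c) For every $k\ge1$, with $\nu=k\Lambda$ and $\varepsilon_k=C\big(\rho(\nu)^{-1/2}+(1+\nu)^{-1/2}\big)$,*
$$\mathbb E f(x^{(k)})-f^*\le(1+\varepsilon_k)\left[\min_{m>0,\,h\in\mathcal H}\Big\{f(mp_h)-f^*+\frac{\rho(\nu)\|h\|^2}{2k}\Big\}+\frac{d_1(\rho(\nu)/\nu)+1}{2k}\right].$$

**Remark 4.** The proof applies unchanged to spatial processes on a cube of any dimension. The error in (b) is relative to $R(n)$, so (b) determines the unpenalized risk to first order when $\rho_n\to\infty$ and its main term is comparable to $R(n)$. Our bounds are in expectation. Unlike those of Marteau-Ferey et al. (2019), they give neither exponential tails nor faster rates for targets smoother than $\mathcal H$.

The next result explains why we changed (3).

**Theorem 5.** *Suppose that $\dim\mathcal H=\infty$. There is $u\in\mathcal H$ with $\|u\|\le1$ such that, for $x^*=x^{(0)}e^u$, every deterministic sequence $\eta_k\ge0$ and every $a>1/2$, the iterates (3) satisfy*
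$$\limsup_{k\to\infty}k^a\,\mathbb E\big[f(\tilde x^{(k)})-f^*\big]=\infty.$$

In particular, the $O(1/k)$ conclusion of (PMD) fails for its kernel pseudo-gradient on this intensity. Related barriers for horizon-free schedules in least squares are due to Ge et al. (2019) and Li et al. (2026). Theorem 5 needs neither monotone step sizes nor an assumption on eigenvalue decay.

## 4. Examples

**Corollary 6.** *In (i)–(iii), suppose that $p^*=p_u$ for some $u\in\mathcal H$.*

*(i) If $\dim\mathcal H=r$ and $\rho\ge\rho_0$ is constant, then for all $k$,*
$$\mathbb E f(x^{(k)})-f^*\le(1+\varepsilon_k)\frac{r+1+\rho\|u\|^2}{2k}.$$

*(ii) If $K$ is Gaussian and $\rho\equiv\rho_0$, then $\mathbb E f(x^{(k)})-f^*=O\big(\frac{\log k}{k\log\log k}\big)$.*

*(iii) Let $\mathcal H$ be norm-equivalent to the Sobolev space of order $\beta>1/2$, and let $\rho(s)=\rho_0\max(1,s)^{1/(2\beta+1)}$. Then $\mathbb E f(x^{(k)})-f^*=O(k^{-2\beta/(2\beta+1)})$, and*
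$$\mathbb E D(h_n)\sim D(u_{\lambda_n})+\frac{d_2(\lambda_n)}{2n}.$$

*(iv) Let $0<\alpha\le1$, $x^{(0)}\equiv1$ and $\rho\equiv\rho_0$. For each $k$ there is a kernel, depending only on $k$ and $\alpha$, such that*
$$\mathbb E f(x^{(k)})-f^*\le Ck^{-2\alpha/(2\alpha+1)}$$
*whenever $|\sqrt{x^*(s)}-\sqrt{x^*(t)}|\le|s-t|^\alpha$ for all $s,t$. The constant $C$ is absolute.*

Part (i) gives the rate of (PMD) with no condition number and no burn-in. Its term $(r+1)/(2k)$ is the classical asymptotic risk of maximum likelihood with $r+1$ parameters. Part (ii) applies to the intensity of Theorem 5, where it raises the exponent from at most $1/2$ to $1$, up to a logarithm. The exponents in (iii) and (iv) are the usual minimax exponents (see Tsybakov, 2009). In (iv) the intensity may vanish on whole intervals, and no logarithmic factor is lost.

## 5. Conclusion

Pooling the arrivals gives pseudo mirror descent a sharp last-iterate risk formula that holds for every intensity with finite optimal value. The method keeps the multiplicative update and needs no projection. Sharp tail bounds and a data-driven choice of $\rho$ are not addressed here.

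## References

Bach, F. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

Barron, A. R. and Sheu, C.-H. Approximation of density functions by sequences of exponential families. *Annals of Statistics*, 19(3):1347–1369, 1991.

Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6):495–500, 2002.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2:499–526, 2002.

Cappé, O. and Moulines, E. On-line expectation–maximization algorithm for latent data models. *JRSS B*, 71(3):593–613, 2009.

Chakraborty, A., Rajawat, K., and Koppel, A. Sparse representations of positive functions via first and second-order pseudo-mirror descent. arXiv:2011.07142, 2020.

Daneshmand, H., Lucchi, A., and Hofmann, T. Starting small: learning with adaptive sample sizes. *ICML*, 2016.

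Ge, R., Kakade, S. M., Kidambi, R., and Netrapalli, P. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

Koren, T. and Levy, K. Fast rates for exp-concave empirical risk minimization. *NIPS*, 2015.

Li, B., Wang, Z., Chen, F., Zhao, S., Zheng, R., and Wu, L. Optimal learning rate schedules under functional scaling laws: power decay and warmup-stable-decay. arXiv:2602.06797, 2026.

Marteau-Ferey, U., Ostrovskii, D., Bach, F., and Rudi, A. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.

Mourtada, J. and Gaïffas, S. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 23, 2022.

(PMD) *Learning Poisson Intensities with Pseudo Mirror Descent*. Manuscript.

Silverman, B. W. On the estimation of a probability density function by the maximum penalized likelihood method. *Annals of Statistics*, 10(3):795–810, 1982.

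Tarrès, P. and Yao, Y. Online learning as stochastic approximation of regularization paths. *IEEE Transactions on Information Theory*, 60(9):5716–5735, 2014.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Yang, Y., Wang, H., Kiyavash, N., and He, N. Learning positive functions with pseudo mirror descent. *NeurIPS*, 2019.

# Appendix

## A. Proof of Theorem 3

We first compute the expected optimal value of the penalized likelihood, and then show that the iterates nearly attain it. In this section, $C$ and $O(\cdot)$ involve only absolute constants.

Put $\xi_i=K_{\tau_i}-\mu_*$ and $S_n=\sum_{i\le n}\xi_i$. The $\xi_i$ are i.i.d. and centered, with covariance $V_*$ and $\|\xi_i\|\le2$. The function $D$ is finite and smooth, with

$$\nabla D(h)=\mu_{p_h}-\mu_*,\qquad 0\preceq\nabla^2D(h)=V_{p_h}\preceq I.$$

Since $D\ge0$, it follows that $\|\nabla D\|^2\le2D$. Taylor's inequality then gives

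$$D(0)\le2D(h)+\|h\|^2\qquad(h\in\mathcal H). \tag{4}$$

If $\|h-h'\|\le r$, then $e^{-2r}\le p_h/p_{h'}\le e^{2r}$. Because $\operatorname{Var}_p(v)=\min_c\int(v-c)^2p$, this implies

$$e^{-2r}V_{p_{h'}}\preceq V_{p_h}\preceq e^{2r}V_{p_{h'}}. \tag{5}$$

### A.1. Changing the density

**Lemma 7.** *Let $p,q$ be densities, $\Delta=\|\sqrt p-\sqrt q\|_2$ and $\lambda>0$. Put $d_p=\operatorname{tr}V_p(V_p+\lambda)^{-1}$ and $T=\operatorname{tr}V_p(V_q+\lambda)^{-1}$. Then*
$$|\sqrt T-\sqrt{d_p}|\le4\Delta/\sqrt\lambda.$$

*Proof.* For a bounded operator $M$, let

$$v_p(M)^2=\operatorname{tr}(MV_pM^*)=\min_{b\in\mathcal H}\int\|M(K_t-b)\|^2p(t)\,dt.$$

Take $b=\mu_q$, and use $\|K_t-\mu_q\|\le2$ and the triangle inequality in $L^2$. Doing the same with $p$ and $q$ exchanged yields

$$|v_p(M)-v_q(M)|\le2\|M\|_{\rm op}\Delta. \tag{6}$$

With $M=(V_q+\lambda)^{-1/2}$, this gives $|\sqrt T-\sqrt{d_q}|\le2\Delta/\sqrt\lambda$.

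Next, minimizing column by column in an eigenbasis of $V_p$ shows that

$$d_p=\min_M\big\{\|M\|_{\rm HS}^2+\lambda^{-1}v_p(I-M)^2\big\}. \tag{7}$$

The minimizer is $M=V_p(V_p+\lambda)^{-1}$, which satisfies $\|I-M\|_{\rm op}\le1$. Insert it into the formula for $d_q$ and apply (6). This gives $\sqrt{d_q}\le\sqrt{d_p}+2\Delta/\sqrt\lambda$, and the same holds with $p$ and $q$ exchanged. The triangle inequality finishes the proof. ∎

### A.2. The penalized likelihood at a fixed sample size

Fix $n\ge1$ and a number $\rho\ge\rho_0/2$. Write $\delta=\rho^{-1/2}\le1/50$, $\lambda=\rho/n$, $d=d_1(\lambda)$ and $S=S_n$. Define

$$J(h)=nD(h)+\frac\rho2\|h\|^2,\qquad L(h)=J(h)-\langle S,h\rangle,\qquad G=\min J+\frac d2.$$

Up to a term independent of $h$, $L$ is the penalized negative log-likelihood. Let

$$\Psi(s)=\max_h\{\langle s,h\rangle-J(h)\},\qquad\psi(a)=\mathbb E\Psi(aS).$$

Since $J$ is $\rho$-strongly convex, the maximizer is $\nabla\Psi(s)$ and is $(1/\rho)$-Lipschitz in $s$. Also $\psi(0)=-\min J$ and $\psi(1)=-\mathbb E\min L$.

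**Lemma 8.** *For $0\le a\le2$, we have $\psi'(a)=ad+O(\delta G)$. Consequently,*
$$\mathbb E\min L=\min J-d/2+O(\delta G). \tag{8}$$

*Proof.* Let $\xi'=K_{\tau'}-\mu_*$ be an independent copy of $\xi_n$, and set

$$h=\nabla\Psi(aS),\qquad h^-=\nabla\Psi(aS-a\xi_n),\qquad h'=\nabla\Psi(aS-a\xi_n+a\xi').$$

Both $h^-$ and $h'$ are independent of $\xi_n$, and $h'$ has the law of $h$. Since $S$ is bounded, we may differentiate under the expectation. By exchangeability,

$$\psi'(a)=n\,\mathbb E\langle\xi_n,h\rangle=n\,\mathbb E\langle\xi_n,h-h^-\rangle. \tag{9}$$

We have $\nabla J(h)-\nabla J(h^-)=a\xi_n$. Hence $h-h^-=aB^{-1}\xi_n$, where $B$ is the average of $\nabla^2J$ on the segment $[h^-,h]$. Because $\|\xi'\|\le2$ and $\|\xi_n-\xi'\|\le2$, both endpoints lie within $4\delta^2$ of $h'$. By (5),

$$e^{-8\delta^2}n(V_{p_{h'}}+\lambda)\preceq B\preceq e^{8\delta^2}n(V_{p_{h'}}+\lambda).$$

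Invert these inequalities and use the independence of $h'$ and $\xi_n$. With $T=\operatorname{tr}V_*(V_{p_{h'}}+\lambda)^{-1}$, we obtain

$$ae^{-8\delta^2}\mathbb ET\le\psi'(a)\le ae^{8\delta^2}\mathbb ET.$$

Now $\|\sqrt{p^*}-\sqrt{p_{h'}}\|_2^2\le D(h')\le J(h')/n$. Lemma 7 gives $|\sqrt T-\sqrt d|\le4\delta\sqrt{J(h')}$, and so

$$|T-d|\le4\delta d+(4\delta+16\delta^2)J(h').$$

Since $a\le2$ and $\delta\le1/50$, it follows that

$$|\psi'(a)-ad|\le10\delta\,(d+\mathbb EJ(h)). \tag{10}$$

It remains to bound $\mathbb EJ(h)$, which is finite because $h$ is bounded. By the definition of $\Psi$, it equals $a\psi'(a)-\psi(a)$. Jensen's inequality gives $\psi(a)\ge-\min J$. By (10),

$$\mathbb EJ(h)\le\min J+4d+\tfrac25\,(d+\mathbb EJ(h)).$$

Thus $\mathbb EJ(h)\le15G$, and (10) proves the first claim. Integrating over $[0,1]$ gives (8). ∎

**Lemma 9.** *Let $h$ be a bounded random element of $\mathcal H$, possibly depending on the sample, and put $\omega=\mathbb E[L(h)-\min L]$. For $0<t\le1$,*
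$$|\mathbb EJ(h)-G|\le C(\delta+t)G+2\omega/t.$$

*Proof.* We have $a\langle S,h\rangle-J(h)\le\Psi(aS)$ and $\mathbb E\langle S,h\rangle=\mathbb EJ(h)+\psi(1)-\omega$. Therefore

$$(a-1)\mathbb EJ(h)\le\psi(a)-a\psi(1)+a\omega.$$

By Lemma 8, for $0\le a\le2$,

$$\psi(a)-a\psi(1)=\int_1^a\psi'-(a-1)\psi(1)=(a-1)\Big(G+\frac{(a-1)d}2+O(\delta G)\Big).$$

Take $a=1+t$ for the upper bound and $a=1-t$ for the lower bound. ∎

### A.3. Tracking the minimizer

Write $J_n,L_n,\Psi_n,\psi_n,G_n$ for the objects above with $\rho=\rho_n$. Note that $G_n=nR(n)$. Assumption 1(ii) gives, for $n\ge2$,

$$J_{n-1}\le J_n\le\frac n{n-1}J_{n-1}. \tag{11}$$

It also shows that

$$R(s)\text{ is nonincreasing and }sR(s)\text{ is nondecreasing}. \tag{12}$$

For the first claim, write $d_1(\rho(s)/s)/s=\sum_j\sigma_j/(s\sigma_j+\rho(s))$. For the second, write $sR(s)=\min_h\{sD(h)+\rho(s)\|h\|^2/2\}+d_1(\rho(s)/s)/2$.

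The update can be written as $h_n=(h_{n-1}-\mu_{p_{h_{n-1}}}+n^{-1}\sum_{i\le n}K_{\tau_i})/(1+\lambda_n)$. Hence

$$\|h_n\|\le\|h_{n-1}\|+2, \tag{13}$$

and each $h_n$ is bounded.

**Lemma 10.** *The gap $\omega_n=\mathbb E[L_n(h_n)-\min L_n]$ satisfies $\omega_n\le CG_n/\rho_n$.*

*Proof.* The function $L_n$ is $\rho_n$-strongly convex and $(n+\rho_n)$-smooth, and $h_n=h_{n-1}-\nabla L_n(h_{n-1})/(n+\rho_n)$. The standard bound for one gradient step gives

$$L_n(h_n)-\min L_n\le\frac n{n+\rho_n}\big(L_n(h_{n-1})-\min L_n\big). \tag{14}$$

For $n=1$, (4) and (8) yield $(1+\rho_1)\omega_1\le D(0)+\psi_1(1)\le CG_1$.

Let $n\ge2$. Since $\mathbb E\langle\xi_n,h_{n-1}\rangle=0$, (11), (12) and Lemma 9 with $t=1$ give

$$\mathbb E[L_n(h_{n-1})-L_{n-1}(h_{n-1})]\le\frac{\mathbb EJ_{n-1}(h_{n-1})}{n-1}\le\frac{CG_n+4\omega_{n-1}}n.$$

Next, $\Psi_n\le\Psi_{n-1}$ by (11). Convexity of $\Psi_n$, (9) and Lemma 8 give

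$$\mathbb E[\min L_{n-1}-\min L_n]\le\mathbb E[\Psi_n(S_n)-\Psi_n(S_{n-1})]\le\mathbb E\langle\xi_n,\nabla\Psi_n(S_n)\rangle=\frac{\psi_n'(1)}n\le\frac{CG_n}n.$$

Substitute both estimates into (14). With $\omega_0=0$ and an absolute constant $C_1$, we get

$$(n+\rho_n)\omega_n\le(n+4)\omega_{n-1}+C_1G_n\qquad(n\ge1).$$

We prove $\omega_n\le2C_1G_n/\rho_n$ by induction, the case $n=1$ being immediate. For $n\ge2$, we have $G_{n-1}/\rho_{n-1}\le\frac n{n-1}G_n/\rho_n$ and $\frac{n(n+4)}{n-1}\le n+10$. Therefore

$$(n+\rho_n)\omega_n\le\frac{2C_1G_n}{\rho_n}\Big(n+10+\frac{\rho_n}2\Big)\le\frac{2C_1G_n}{\rho_n}(n+\rho_n).\qquad∎$$

### A.4. Proving parts (a) and (b)

Fix $n$, and use the notation of Section A.2 with $\rho=\rho_n$. Lemma 10 says $\omega_n=O(\delta^2G)$. Lemma 9 with $t=\delta$ then gives

$$\mathbb EJ(h_n)=G+O(\delta G), \tag{15}$$

which is (a).

For (b), we isolate the penalty by varying its weight. For $r\in[\rho/2,2\rho]$, let $J^r,L^r$ denote $J,L$ with $r$ in place of $\rho$, and put

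$$\Theta(r)=\min J^r-\tfrac12d_1(r/n).$$

On this interval, $\min J^r+\frac12d_1(r/n)\le2G$. By (8) and Lemma 10,

$$\mathbb E\min L^r=\Theta(r)+O(\delta G),\qquad\mathbb EL^\rho(h_n)=\Theta(\rho)+O(\delta G).$$

Since $L^r(h_n)\ge\min L^r$, it follows that

$$\tfrac12(r-\rho)\,\mathbb E\|h_n\|^2\ge\Theta(r)-\Theta(\rho)-C\delta G. \tag{16}$$

By the implicit function theorem, $r\mapsto u_{r/n}$ has derivative $-[\nabla^2J^r(u_{r/n})]^{-1}u_{r/n}$, and $\min J^r$ has derivative $\frac12\|u_{r/n}\|^2$. Direct differentiation gives $-\lambda d_1'(\lambda)=d_1(\lambda)-d_2(\lambda)$ and $0\le\lambda^2d_1''(\lambda)\le2d_1(\lambda)$. Thus

$$\rho\Theta'(\rho)=\frac\rho2\|u_\lambda\|^2+\frac{d_1(\lambda)-d_2(\lambda)}2,\qquad|\Theta''(r)|\le\frac{\|u_{r/n}\|^2}r+\frac{d_1(r/n)}{r^2}\le\frac{CG}{\rho^2}.$$

Apply (16) at $r=\rho(1\pm\sqrt\delta)$ and expand $\Theta$ to second order. The two resulting inequalities give

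$$\frac\rho2\,\mathbb E\|h_n\|^2=\rho\Theta'(\rho)+O(\sqrt\delta\,G).$$

Subtracting this from (15) yields $n\mathbb ED(h_n)=nD(u_\lambda)+d_2(\lambda)/2+O(\sqrt\delta\,G)$, which is (b).

### A.5. Proving part (c)

Write $N=n_k\sim\text{Poisson}(\nu)$ and $y=N+1$. By (2),

$$\mathbb Ef(x^{(k)})-f^*=\Lambda\,\mathbb ED(h_N)+\frac{b(\nu)}k,\qquad b(\nu)=\mathbb E\Big[\nu\log\frac\nu y-\nu+y\Big].$$

*The mass term.* If $\nu\le1$, then $b(\nu)\le1$. If $\nu>1$, Taylor's theorem bounds the expression inside the expectation by

$$\frac{(y-\nu)^2}{2\min(y,\nu)}\le\frac{(y-\nu)^2}{2\nu}+\frac{|y-\nu|^3}{2\nu y}.$$

Use $\mathbb E(y-\nu)^2=\nu+1$, $\mathbb E(y-\nu)^6\le C\nu^3$, $\mathbb Ey^{-2}\le2\nu^{-2}$ and the Cauchy–Schwarz inequality. In both cases, $b(\nu)\le\frac12+C(1+\nu)^{-1/2}$.

*The shape term.* Put $Y=\max(1,\nu/N)$ if $N\ge1$, and $Y=1$ otherwise. For $N\ge1$, (12) and Assumption 1(ii) give $R(N)\le YR(\nu)$ and $\rho(N)\ge\rho(\nu)/Y$. Since $N$ is independent of the $\tau_i$, part (a) gives

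$$\mathbb ED(h_N)\le\big(1+C\rho(\nu)^{-1/2}\big)R(\nu)\,\mathbb EY^2+e^{-\nu}D(0).$$

By (4), $D(0)\le2(1+\nu)R(\nu)$. If $\nu\le1$, then $Y=1$. If $\nu>1$, use

$$Y^2-1\le2\Big(\frac\nu N\Big)^2\frac{|N-\nu|}\nu\,\mathbf 1_{N\ge1},\qquad\mathbb E\Big[\Big(\frac\nu N\Big)^4\mathbf 1_{N\ge1}\Big]\le\mathbb E\frac{120\,\nu^4}{(N+1)\cdots(N+4)}\le120.$$

The Cauchy–Schwarz inequality gives $\mathbb EY^2\le1+C(1+\nu)^{-1/2}$.

Together, these bounds give $\mathbb Ef(x^{(k)})-f^*\le(1+\varepsilon_k)\big(\Lambda R(\nu)+\frac1{2k}\big)$. By (2), the last factor equals the bracket in (c). ∎

## B. Proof of Theorem 1

Constants may now depend on the problem.

### B.1. Convergence in mean

The formula for $D$ makes sense for all bounded measurable functions. Clip $\log(p^*/p_0)$ to $[-M,M]$. By dominated convergence, $D$ of the clipped function tends to zero as $M\to\infty$. Each bounded measurable function is an almost everywhere limit of uniformly bounded continuous functions, and $D$ is continuous along such limits. Since $\mathcal H$ is dense in $C[0,1]$, we get $\inf_{\mathcal H}D=0$.

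Dominated convergence also gives $\sum_j\sigma_j/(s\sigma_j+\rho(s))\to0$. Hence $R(s)\to0$, and Theorem 3(c) gives convergence in mean.

### B.2. Almost sure convergence

*Step 1: a moment bound.* For any density $q$, we have $\int p^*|\log(p^*/q)|\le\int p^*\log(p^*/q)+2$. Up to an additive constant, $h=\log(p^*/p_0)-\log(p^*/p_h)$. Hence, for a constant $A$,

$$\int p^*\Big|h-\int p^*h\Big|\le A(1+D(h)).$$

It follows that

$$\|V_*h\|\le A(1+D(h)),\qquad\operatorname{Var}_{p^*}(h)\le A\|h\|(1+D(h)). \tag{17}$$

*Step 2: a uniform bound on the noise.* We use the following consequence of Talagrand's inequality in the form of Bousquet (2002). Let $\zeta_i$ be i.i.d. centered vectors in a separable Hilbert space, with $\|\zeta_i\|\le2$ and covariance $\Gamma$. Then, with probability at least $1-e^{-z}$,

$$\Big\|\sum_{i\le n}\zeta_i\Big\|\le2\sqrt{n\operatorname{tr}\Gamma}+\sqrt{2nz\|\Gamma\|_{\rm op}}+3z.$$

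Let $a_n=n^{-1/4}$ and $Q_n=a_n(V_*+a_n)^{-1}$. The covariance of $Q_n\xi_i$ has eigenvalues at most $\min(\sigma_j,a_n)$, so its trace tends to zero. Taking $z=2\log n$, the Borel–Cantelli lemma gives, almost surely,

$$\|S_n\|=O(\sqrt{n\log n}),\qquad\|Q_nS_n\|^2=o(n).$$

Since $I=Q_n+V_*(V_*+a_n)^{-1}$, (17) implies

$$\langle S_n,h\rangle\le\frac{\rho_n}4\|h\|^2+\frac{\|Q_nS_n\|^2}{\rho_n}+\frac{A\|S_n\|}{a_n}(1+D(h)).$$

Eventually $A\|S_n\|/a_n\le n/2$. Thus, almost surely and uniformly in $h$,

$$J_n(h)\le2L_n(h)+o(n). \tag{18}$$

*Step 3: a convergent martingale.* Theorem 3(a) and (12) give $\mathbb ED(h_n)=O(1)$ and $\mathbb E\|h_n\|^2=O(n)$. By Markov's inequality and Borel–Cantelli, $\|h_{j^4}\|\le j^3$ for all large $j$. By (13), $\|h_n\|=O(n^{3/4})$ almost surely.

Let $X_n=\langle\xi_n,h_{n-1}\rangle/(n+\rho_n)$. By (17), the conditional variance of this martingale difference is almost surely $O\big(n^{-5/4}(1+D(h_{n-1}))\big)$. The series $\sum_nn^{-5/4}(1+D(h_{n-1}))$ has finite mean. So the conditional variances are summable, and $\sum_nX_n$ converges almost surely.

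*Step 4: the recursion.* Put $y_n=L_n(h_n)/n$. Almost surely, $L_n(u)/n\to D(u)$ for every $u$, so $\limsup_n\min L_n/n\le0$. By (11) and (18),

$$L_n(h_{n-1})\le(n+1)y_{n-1}+o(1)-\langle\xi_n,h_{n-1}\rangle.$$

With $\gamma_n=(\rho_n-1)/(n+\rho_n)\in(0,1)$, inequality (14) becomes

$$y_n\le(1-\gamma_n)y_{n-1}+o(\gamma_n)-X_n.$$

Hence $z_n=y_n-\sum_{i>n}X_i$ satisfies $z_n\le(1-\gamma_n)z_{n-1}+o(\gamma_n)$. Since $\sum_n\gamma_n=\infty$, we get $\limsup y_n=\limsup z_n\le0$. By (18), $D(h_n)\to0$. Finally, $(n_k+1)/k\to\Lambda$ almost surely, and (2) completes the proof. ∎

## C. Proof of Theorem 5

We show that a fast rate forces small steps, and that small steps cannot learn the high-frequency part of $u$.

*Construction.* The operator $\int K_t\otimes K_t\,x^{(0)}(t)\,dt$ is trace class and injective on $\mathcal H$. Let $e_j$ be an orthonormal eigenbasis, with eigenvalues $\kappa_j>0$. Then $\int x^{(0)}he_j=\kappa_j\langle h,e_j\rangle$. By Dini's theorem, $\sum_je_j(t)^2=K(t,t)$ converges uniformly, so $\|e_j\|_\infty\to0$. Choose distinct eigenfunctions $v_m$ with eigenvalues $s_m\le2^{-m^2}$ and with $\|v_m\|_\infty\le4^{-m}$. Set

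$$u=\sum_{m\ge1}2^{-m}v_m.$$

Write $\tilde x^{(k)}=x^*e^{w_k}$. Then $w_0=-u$ and

$$w_k=w_{k-1}-\eta_k\int K_t\,(\tilde x^{(k-1)}-x^*)(t)\,dt+\eta_k\zeta_k, \tag{19}$$

where the vectors $\zeta_k=\sum_{\tau\in\text{path }k}K_\tau-\int K_t\,x^*(t)\,dt$ are i.i.d. and centered.

Let $r_k=\mathbb E[f(\tilde x^{(k)})-f^*]=\mathbb E\int x^*\phi(w_k)$, where $\phi(w)=e^w-1-w$. Suppose, for a contradiction, that $r_k\le Ck^{-a}$ for all large $k$. We may assume $1/2<a<2/3$. Constants below do not depend on $k$ or $m$.

We have $|w|+|e^w-1|\le C(\sqrt{\phi(w)}+\phi(w))$ on $\mathbb R$, and $e^{-1}\le x^*/x^{(0)}\le e$. The Cauchy–Schwarz inequality therefore gives, uniformly in $j$,

$$\kappa_j\,\mathbb E|\langle w_k,e_j\rangle|+\mathbb E\Big|\int(\tilde x^{(k)}-x^*)e_j\Big|\le C\big(\sqrt{\kappa_jr_k}+\|e_j\|_\infty r_k\big). \tag{20}$$

*Step 1: the steps are small.* Let $k$ be large, let $I\subset(k,2k]$ be an interval of integers, and put $Z=\sum_{l\in I}\eta_l\langle\zeta_l,e_1\rangle$. The variables $\langle\zeta_l,e_1\rangle$ have positive variance and finite fourth moment. Hölder's inequality $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$ then gives $\mathbb E|Z|\ge c(\sum_I\eta_l^2)^{1/2}$ for some $c>0$. Summing (19) over $I$ and applying (20) with $j=1$ bounds $\mathbb E|Z|$ from above. Hence

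$$\Big(\sum_{l\in I}\eta_l^2\Big)^{1/2}\le Ck^{-a/2}\Big(1+\sum_{l\in I}\eta_l\Big).$$

Taking $I$ to be a singleton shows that $\eta_l\le1$ for large $l$. If $\sum_I\eta_l\ge1$, the same inequality and $\sum_I\eta_l\le(|I|\sum_I\eta_l^2)^{1/2}$ force $|I|\ge k^a/C$.

Split $(k,2k]$ greedily into intervals whose step sums lie in $[1,2]$, and a remainder whose step sum is less than $1$. For all $k\ge k_0$, with $k_0$ large enough, we obtain

$$\sum_{k<l\le2k}\eta_l\le Ck^{1-a}.$$

Summation over dyadic blocks now gives

$$\sum_{k_0<l\le k}\eta_l\sqrt{r_{l-1}}\le Ck^{1-3a/2},\qquad\sum_{l>k_0}\eta_lr_{l-1}\le C. \tag{21}$$

*Step 2: high frequencies are not learned.* Sum (19) from $k_0+1$ to $k$ and take the inner product with $v_m$. The noise has mean zero given $w_{k_0}$. Conditional Jensen's inequality, followed by (20) and (21), gives

$$\begin{aligned}\mathbb E|\langle w_{k_0},v_m\rangle|&\le\mathbb E|\langle w_k,v_m\rangle|+\sum_{k_0<l\le k}\eta_l\,\mathbb E\Big|\int(\tilde x^{(l-1)}-x^*)v_m\Big|\\&\le C\Big(\sqrt{k^{-a}/s_m}+k^{-a}/s_m+\sqrt{s_m}\,k^{1-3a/2}+4^{-m}\Big).\end{aligned}$$

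For large $m$, take $k=\lceil s_m^{-2}\rceil$. The right-hand side is then at most $C(s_m^{a-1/2}+4^{-m})=o(2^{-m})$.

On the other hand, by (3), the first $k_0$ steps change $\langle w,v_m\rangle$ by at most $W\|v_m\|_\infty$. Here $W$ is almost surely finite and does not depend on $m$. Thus $2^m|\langle w_{k_0},v_m\rangle|\to1$ almost surely. Fatou's lemma gives $\liminf_m2^m\,\mathbb E|\langle w_{k_0},v_m\rangle|\ge1$, a contradiction. ∎

## D. Proof of Corollary 6

For (i)–(iii), take $m=\Lambda$ and $h=u$ in Theorem 3(c). It remains to estimate the effective dimensions.

**(i)** We have $d_1\le r$.

**(ii)** For bandwidth $b$, we have $K(s,t)=\sum_{j\ge0}\varphi_j(s)\varphi_j(t)$, where $\varphi_j(t)=e^{-t^2/(2b^2)}(t/b)^j/\sqrt{j!}$. Let $M$ be the orthogonal projection onto the span of $\varphi_0,\dots,\varphi_{r-1}$. Then

$$\|(I-M)K_t\|^2\le\sum_{j\ge r}\varphi_j(t)^2\le\frac{b^{-2r}}{r!}.$$

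By (7), $d_1(\lambda)\le r+b^{-2r}/(\lambda\,r!)$. For large $k$, choose $r=\lceil2\log k/\log\log k\rceil$.

**(iii)** The embedding of the Sobolev space in $L^2$ has singular values of order $j^{-\beta}$. The density $p_u$ is bounded above and away from zero, and centering is a rank-one perturbation. Hence $\sigma_j\asymp j^{-2\beta}$, and $d_1(\lambda_n)\asymp d_2(\lambda_n)\asymp\rho_n$. This gives the rate. It also gives $R(n)=O(d_2(\lambda_n)/n)$, so Theorem 3(b) yields the asymptotic equivalence.

**(iv)** Choose an integer $\ell\ge0$ with $k^{1/(2\alpha+1)}\le2^\ell<2k^{1/(2\alpha+1)}$. Let $b_{j,i}$, $0\le i\le2^j$, be the piecewise linear hat functions on the grid of mesh $2^{-j}$. Set

$$K(s,t)=\sum_{j=0}^\ell a_j\sum_{i=0}^{2^j}b_{j,i}(s)b_{j,i}(t),\qquad a_j=\tfrac14\,2^{-(\ell-j)/2}.$$

Then $K(t,t)\le\sum_ja_j<1$. The grids are nested, so $d_1\le\dim\mathcal H=2^\ell+1$.

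Put $w=2\log(\sqrt{x^*}+2^{-\ell\alpha})$, and let $I_jw$ be its piecewise linear interpolant at level $j$. Over a distance $2^{-j}$, the function $w$ varies by at most

$$2\log\big(1+2^{(\ell-j)\alpha}\big)\le2(1+\ell-j).$$

Consider the decomposition

$$h=I_\ell w-w(0)=\big(I_0w-w(0)\big)+\sum_{j=1}^\ell(I_jw-I_{j-1}w).$$

Its level-$j$ hat coefficients are at most $2(1+\ell-j)$ in absolute value. Hence

$$\|h\|^2\le\sum_{j=0}^\ell\frac{4(2^j+1)(1+\ell-j)^2}{a_j}\le C2^\ell.$$

The function $y=e^{I_\ell w}$ is a multiple of $p_h$. At each point, $\sqrt y$ lies between the values of $\sqrt{x^*}+2^{-\ell\alpha}$ at the two adjacent grid points. Thus $\sqrt{x^*}\le\sqrt y\le\sqrt{x^*}+2\cdot2^{-\ell\alpha}$, and

$$f(y)-f^*\le\int\frac{(y-x^*)^2}y\le4\int\big(\sqrt y-\sqrt{x^*}\big)^2\le16\cdot2^{-2\ell\alpha}.$$

Theorem 3(c) now gives $\mathbb Ef(x^{(k)})-f^*\le C(2^{-2\ell\alpha}+2^\ell/k)\le Ck^{-2\alpha/(2\alpha+1)}$. ∎
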